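\documentclass[10pt,aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\JS}{D_{JS}}
\newcommand{\Cc}{\hat{\mathcal C}_{rcmi}}
\newcommand{\Cp}{\hat{\mathcal C}_{rpmi}}
\newcommand{\Ci}{\hat{\mathcal C}_{ricmi}}
\newcommand{\Cd}{\hat{\mathcal C}_{rmi,do}}
\newcommand{\Ca}{\hat{\mathcal C}_{race}}

\begin{document}

\title{How to compare the regularized measures of direct correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Several measures of direct correlation have recently been regularized by replacing the
Kullback-Leibler divergence with the square root of the Jensen-Shannon divergence. Before
regularization, the conditional mutual information (CMI) is the divergence from the nearest
conditionally independent distribution, and so never exceeds the part mutual information (PMI).
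We show that regularization destroys both properties, and determine exactly how much of them
survives. The regularized CMI is at most $\sqrt3$ times the distance to conditional independence,
hence at most $\sqrt3$ times the regularized PMI, and the constant is optimal already for binary
variables. The regularized do-based mutual information is at most $\sqrt2$ times the regularized
one-way independent CMI. For both pairs of measures we find the closure of the joint range over
finite alphabets of unrestricted size; its boundary changes form at an explicit threshold. Among the
five regularized measures considered, only one further ordered pair obeys a nontrivial bound
independent of the alphabets. More generally, the maximum-likelihood fit of a decomposable
graphical model with $n\ge2$ maximal cliques is within a factor $\sqrt{n+1}$ of the best fit in
Jensen-Shannon distance. Over unrestricted finite alphabets this factor is optimal for every such
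graph.
\end{abstract}

\maketitle

\section{Introduction}

Much of empirical science consists in deciding whether two variables are connected to each other or
only to a third one. Many numbers can be computed from the data for this purpose, and two analysts
who hold the same table will often compute different ones. It is therefore useful to know what a
reported value of one measure implies about the others.

For the classical measures of direct correlation there is a simple rule. The conditional mutual
information (CMI) compares the observed distribution with a reconstruction in which $X$ and $Y$ are
independent given $Z$, and this reconstruction is the nearest one in the Kullback-Leibler (KL)
divergence. The part mutual information (PMI) uses another such reconstruction, so it is never
smaller than the CMI~\cite{Zhao2016}. Wu and Wu~\cite{WuWu} recently regularized these measures,
together with the independent conditional mutual information (ICMI)~\cite{Zhao2023} and measures
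from do-calculus~\cite{Pearl}, by passing to the square root of the Jensen-Shannon (JS) divergence,
which is a bounded metric~\cite{Lin,Endres}. They studied the largest value of each measure taken
alone. On their three datasets the regularized CMI was the smallest measure of its family, and the
do-based mutual information was the smallest of all. However, regularization changes the divergence
while keeping the reconstructions, so the reason for the classical ordering is gone.
Section~\ref{sec:examples} gives three binary variables whose CMI and PMI are $0.047$ and $0.072$,
while the regularized values are $0.111$ and $0.082$.

Related comparisons have appeared in several fields. In total variation, the product of the
marginals is within a constant factor of the nearest independent distribution, a fact used in
testing independence and conditional independence~\cite{Batu,Canonne}. Seyfried, Sen and
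Tomamichel~\cite{Seyfried} point out that the usual reconstruction need not be the nearest one for
divergences other than KL, and Lapidoth and Pfister~\cite{Lapidoth} study the nearest product
distribution in R\'enyi divergence. The closest quantitative results that we know are the
subadditivity of the squared Hellinger distance on Bayesian networks, due to Daskalakis and
Pan~\cite{DP}, and its transfer to the JS divergence at the cost of a factor $1/\ln2$, due to Ding,
Daskalakis and Feizi~\cite{DDF}. Together with the triangle inequality, these arguments place the
usual reconstruction of a decomposable model with $n$ cliques within a factor $1+\sqrt{n/\ln2}$ of
the nearest one. For conditional independence, where $n=2$, this is about $2.70$. Even exact
subadditivity would give only $1+\sqrt n$ by this route. Exact joint ranges are known, by the theorem
of Harremo\"es and Vajda~\cite{HV}, for two $f$-divergences of the \emph{same} pair of distributions.
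That theorem does not cover one divergence evaluated at two different reconstructions.

We ask how far the regularized measures can disagree, and answer the question for finite alphabets
of unrestricted size. The factor above is replaced by the optimal $\sqrt{n+1}$, which is the initial
slope of a curve $\Psi_n$ giving the optimal bound at every distance. The curve $\Psi_2$ is the
boundary of the joint range of the regularized PMI and CMI. The curve $\Psi_1$ plays the same role
for the regularized one-way ICMI and the do-based mutual information. Apart from these two relations
and an elementary third one, any of the five measures defined in Sec.~\ref{sec:measures} can tend to
$1$ while any other tends to $0$. The results are stated in Sec.~\ref{sec:results}, illustrated in
Sec.~\ref{sec:examples}, and proved in the Appendix. No proof relies on numerical computation.

\section{Direct correlation}
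\label{sec:measures}

We recall the measures of Ref.~\cite{WuWu}. All alphabets are finite and all divergences are in
bits. It is convenient to write the JS divergence as
\begin{equation}
\JS(P\|Q)=1-\sum_\omega\kappa\bigl(P(\omega),Q(\omega)\bigr),\qquad
\kappa(c,s)=\frac c2\log_2\Bigl(1+\frac sc\Bigr)+\frac s2\log_2\Bigl(1+\frac cs\Bigr),
\label{eq:js}
\end{equation}
with $\kappa(c,s)=0$ when $cs=0$. The function $\kappa$ is continuous, symmetric and homogeneous of
degree one. It is strictly increasing in each argument when the other is positive, and
$\kappa(c,c)=c$. The function in which Ref.~\cite{WuWu} expresses its maxima is
\begin{equation}
\varphi(c)=H_2\Bigl(\frac{1+c}2\Bigr)-\frac12H_2(c)=1-\kappa(c,1),
\end{equation}
where $H_2$ is the binary entropy.

\subsection{Measures via removal of direct correlation}

Given $p(x,y,z)$, the CMI and the PMI use the reconstructions
\begin{equation}
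q(x,y,z)=p(z)p(x|z)p(y|z),\qquad q'(x,y,z)=p(z)a_z(x)b_z(y),
\end{equation}
where $a_z(x)=\sum_yp(x|y,z)p(y)$ and $b_z(y)=\sum_xp(y|x,z)p(x)$. The ICMI from $X$ to $Y$ compares
$p_1=p(x)p(z)p(y|x,z)$ with $p_2=p(x)p(y,z)$. The regularized measures are
\begin{equation}
\Cc=\sqrt{\JS(p\|q)},\qquad \Cp=\sqrt{\JS(p\|q')},\qquad \Ci=\sqrt{\JS(p_1\|p_2)}.
\end{equation}
In this paper $\Ci$ always denotes the one-way measure. As a benchmark we also use the distance to
conditional independence,
\begin{equation}
\Delta=\min_Q\sqrt{\JS(p\|Q)},
\end{equation}
where $Q$ runs over all distributions of the form $Q(z)Q(x|z)Q(y|z)$. Both $q$ and $q'$ have this
form, so $\Delta\le\Cc$ and $\Delta\le\Cp$.

\subsection{Measures via do-calculus}

Let $p(y|\mathrm{do}(x))=\sum_zp(y|x,z)p(z)$ and $p_{do}(x,y)=p(x)p(y|\mathrm{do}(x))$. The
regularized do-based mutual information and the regularized average causal effect are
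\begin{equation}
\Cd=\sqrt{\JS\bigl(p_{do}(x,y)\|p(x)p_{do}(y)\bigr)},\qquad
\Ca=\max_{x,x'}\sqrt{\JS\bigl(p(y|\mathrm{do}(x))\|p(y|\mathrm{do}(x'))\bigr)}.
\end{equation}
We treat these as functions of $p$ and need no causal assumption.

For sparse data some conditional distributions are undefined. The inequalities below hold however
these are filled in, provided the same choice is used in every measure. In particular they hold
under each of the three strategies of Ref.~\cite{WuWu}. To keep the sharpness statements free of
such choices, we define the \emph{joint range} of two quantities as the closure of the set of their
pairs of values, taken over all strictly positive $p$ on all finite alphabets.

\section{Sharp relations between the measures}
\label{sec:results}

\subsection{The boundary curves}

For an integer $n\ge1$ and $\delta\in[0,1]$ define
\begin{equation}
\Psi_n(\delta)=\max\bigl\{1-\kappa(c,c^ns):\ c,s\in[0,1],\ \kappa(c,s)=1-\delta\bigr\}.
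\label{eq:psi}
\end{equation}
The maximizer is located by the function
\begin{equation}
\eta(t)=\frac{\ln(1+t)}{t\ln(1+1/t)},\qquad t>0,
\end{equation}
which satisfies $\eta(1/t)=1/\eta(t)$.

\begin{proposition}[three distributions]
\label{prop:three}
Let $n\ge1$ be an integer.

(i) $\Psi_n$ is a concave, continuous and strictly increasing map of $[0,1]$ onto itself. Its slope
at $0$ is $n+1$, and $\Psi_n(\delta)\le(n+1)\delta$.

(ii) The equation $\eta(1/t)=n+\eta(t^{n-1})$ has a unique root $t_n\in(0,1)$, and
\begin{equation}
\Psi_n\bigl(\varphi(t)\bigr)=1-t+t\,\varphi(t^{n-1})\qquad(t_n\le t\le1).
\label{eq:closed}
\end{equation}
For $0<t<t_n$ the left side is strictly larger than the right side. The maximum in
(\ref{eq:psi}) at $\delta=\varphi(t)$ is then attained at a pair with $s<1$ and
$\eta(s/c)=n+\eta(c^{n-1}s)$.

(iii) Let $P,Q,R$ be distributions on a finite set, with $R>0$ on the support of $P$. If
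\begin{equation}
\sum_{\omega:\,P(\omega)>0}P(\omega)\Bigl(\frac{Q(\omega)}{R(\omega)}\Bigr)^{1/n}\le1,
\label{eq:moment}
\end{equation}
then $\JS(P\|R)\le\Psi_n\bigl(\JS(P\|Q)\bigr)$.
\end{proposition}

By Jensen's inequality, condition (\ref{eq:moment}) also gives $D_{KL}(P\|R)\le D_{KL}(P\|Q)$. Part
(iii) says what becomes of this ordering under regularization.

The first two thresholds solve $\eta(t_1)=1/2$ and $\eta(t_2)=\sqrt2-1$, so that $t_1\approx0.191$
and $t_2\approx0.113$. The closed forms
\begin{equation}
\Psi_1(\varphi(t))=1-t,\qquad \Psi_2(\varphi(t))=1-t+t\varphi(t)
\end{equation}
therefore cover divergences up to $\varphi(t_1)\approx0.622$ and $\varphi(t_2)\approx0.736$
respectively.

\subsection{Joint ranges of the regularized measures}

\begin{proposition}[regularized CMI and PMI]
\label{prop:cmi}
Every $p(x,y,z)$ satisfies
\begin{equation}
\Cc^2\le\Psi_2(\Delta^2)\le\Psi_2(\Cp^2),\qquad\text{and hence}\qquad
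\Cc\le\sqrt3\,\Delta\le\sqrt3\,\Cp .
\end{equation}
The joint range of $(\Cp^2,\Cc^2)$ is $\{(\delta,\mu):0\le\delta\le1,\ 0\le\mu\le\Psi_2(\delta)\}$.
The ratio $\Cc/\Cp$, and hence also $\Cc/\Delta$, comes arbitrarily close to $\sqrt3$ for strictly
positive distributions of three binary variables.
\end{proposition}

Thus no other way of removing the direct correlation can lower the reported distance by more than a
factor $\sqrt3$, and there are tables on which the PMI reconstruction comes arbitrarily close to
doing so. The second relation connects the two families of measures.

\begin{proposition}[do-based mutual information]
\label{prop:do}
Every $p(x,y,z)$ satisfies
\begin{equation}
\Cd^2\le\Psi_1(\Ci^2),\qquad\text{and hence}\qquad\Cd\le\sqrt2\,\Ci .
\end{equation}
The joint range of $(\Ci^2,\Cd^2)$ is $\{(\delta,\mu):0\le\delta\le1,\ 0\le\mu\le\Psi_1(\delta)\}$.
Moreover $\Cd\le\Ca$. The constants $\sqrt2$ and $1$ are optimal over unrestricted finite alphabets.
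\end{proposition}

The bound by $\Ca$ is a direct consequence of convexity. The linear bound with constant $\sqrt2$ can
also be obtained from convexity and the Hilbert-space embedding of the JS metric~\cite{FT}. The main
content of Proposition~\ref{prop:do} is the exact curve. Table~\ref{tab:values} lists some points on
both boundaries.

\begin{table}[htbp]
\caption{Points on the two boundaries, after taking square roots. If $\Ci$ is at most the entry in
the second column, then $\Cd$ is at most the entry in the third. If $\Cp$ or $\Delta$ is at most the
entry in the second column, then $\Cc$ is at most the entry in the fourth.}
\label{tab:values}
\begin{tabular}{cccc}
\hline
$t$ & $\sqrt{\varphi(t)}$ & $\sqrt{\Psi_1(\varphi(t))}$ & $\sqrt{\Psi_2(\varphi(t))}$\\
\hline
0.99 & 0.071 & 0.100 & 0.122\\
0.90 & 0.228 & 0.316 & 0.383\\
0.50 & 0.558 & 0.707 & 0.810\\
0.25 & 0.741 & 0.866 & 0.942\\
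\hline
\end{tabular}
\end{table}

These are the only nontrivial pairwise bounds that hold for all alphabets.

\begin{proposition}[the remaining pairs]
\label{prop:none}
Let $(\mathcal A,\mathcal B)$ be an ordered pair of distinct measures among $\Cc$, $\Cp$, $\Ci$,
$\Cd$ and $\Ca$, other than $(\Cc,\Cp)$, $(\Cd,\Ci)$ and $(\Cd,\Ca)$. Then there is a sequence of
strictly positive distributions, on finite alphabets that may grow, along which $\mathcal A\to1$ and
$\mathcal B\to0$.
\end{proposition}

\subsection{More than three variables}

With many variables one may remove all direct correlations that a given graph does not allow.
Suppose that the graph is decomposable. Its maximal cliques $C_1,\dots,C_n$ can then be ordered so
that, for $j\ge2$, the set $S_j=C_j\cap(C_1\cup\dots\cup C_{j-1})$ lies in a single earlier
clique~\cite{Lauritzen}. Put $S_1=\emptyset$. The model $\mathcal M$ consists of all products
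$\prod_jQ_j(x_{C_j\setminus S_j}|x_{S_j})$ of conditional distributions, and the maximum-likelihood
fit to $p$ is
\begin{equation}
p^*(x)=\prod_{j=1}^np(x_{C_j\setminus S_j}|x_{S_j}).
\end{equation}
The cliques $\{X,Z\}$ and $\{Y,Z\}$ give $p^*=q$. A graph without edges gives the product of the
marginals.

\begin{proposition}[decomposable models]
\label{prop:graph}
Fix a decomposable graph with $n\ge2$ maximal cliques. For every $\delta\in[0,1]$,
\begin{equation}
\sup\Bigl\{\JS(p\|p^*):\ \min_{Q\in\mathcal M}\JS(p\|Q)\le\delta\Bigr\}=\Psi_n(\delta),
\end{equation}
where the supremum is over all finite alphabets and all distributions $p$ on them. In particular,
$p^*$ is within a factor $\sqrt{n+1}$ of the best fit in the metric $\sqrt{\JS}$, and no smaller
factor holds for all alphabets.
\end{proposition}

The worst case therefore depends on the graph only through the number of its maximal cliques. Their
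sizes and overlaps play no role.

\section{Comparison of the measures with examples}
\label{sec:examples}

\subsection{A voting model}
\label{sec:voting}

Two committee members cast votes $X,Y\in\{0,1\}$, where $1$ is an objection. With probability $w$
they confer beforehand ($Z=1$). They then both vote $0$ with probability $c$, and both vote $1$
otherwise. If they do not confer ($Z=0$), each objects independently with probability $\tau$. For
$w,c,\tau\in(0,1)$ every conditional distribution is defined, so no sparse-data strategy is needed.

Both reconstructions are exact in the stratum $Z=0$. In the stratum $Z=1$ both make the votes
independent. The CMI reconstruction uses the objection rate $1-c$ of that stratum, while the PMI
reconstruction uses the overall rate $g=(1-w)\tau+w(1-c)$. Hence
\begin{equation}
\Cc^2=w\,h(1-c),\qquad\Cp^2=w\,h(g),\qquad
h(g)=1-\kappa\bigl(c,(1-g)^2\bigr)-\kappa(1-c,g^2).
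\end{equation}
The values quoted in the Introduction correspond to $w=0.1$, $c=0.9$ and $\tau=0.01$.

As $w,\tau\to0$ we have $g\to0$, and
\begin{equation}
\frac{\Cc^2}{\Cp^2}\longrightarrow\frac{c\,\varphi(c)+(1-c)\,\varphi(1-c)}{\varphi(c)}.
\label{eq:binary}
\end{equation}
Since $\varphi(0)=1$ and $\varphi(c)\sim(1-c)/2$ as $c\to1$, the right side tends to $3$. The number
$3$ counts cells. A reconstruction that ignores the rare joint objection pays about $(1-c)/2$ for
that one cell. The product of the marginals also nearly misses that cell, and in addition puts mass
of about $1-c$ on each of the two empty cells. It thus pays the same price three times.

\subsection{Real-world data}

Proposition~\ref{prop:cmi} converts a value of the regularized CMI into the interval
$[\Cc/\sqrt3,\,\Cc]$ for $\Delta$, with no optimization over reconstructions. For the Titanic, Adult
and Berkeley data, Ref.~\cite{WuWu} reports $\Cc=0.160$, $0.149$ and $0.030$. Up to the rounding of
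these values, the distances of the three empirical distributions from conditional independence lie
in $[0.092,0.160]$, $[0.086,0.149]$ and $[0.017,0.030]$. The Berkeley table would therefore remain
well separated from the other two if each reconstruction were replaced by the optimal one.

\section{Conclusion}

Regularization does not preserve the order of the measures of direct correlation, but the loss can
be computed exactly. It is described by the curves $\Psi_n$, which give the optimal factors $\sqrt2$
for the do-based mutual information against the one-way ICMI, $\sqrt3$ for the CMI against the PMI
or the distance to conditional independence, and $\sqrt{n+1}$ for decomposable models. Of the twenty
ordered pairs formed by the five measures, seventeen admit no nontrivial bound that is uniform in the
alphabets. Our inequalities apply to all finite alphabets. However, apart from the binary example
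for the constant $\sqrt3$, our extremal constructions use growing alphabets, and we have not
determined the joint ranges for fixed alphabet sizes.

\section*{Appendix}
\setcounter{subsection}{0}

We use the following standard properties of $\JS$~\cite{Lin}. It is continuous and jointly convex,
it does not increase when the same channel is applied to both arguments, and it is at most the total
variation distance. If two distributions have the same marginal on one variable, then their
divergence is the average of the divergences of their conditionals. The last fact is Lemma~1 of
Ref.~\cite{WuWu}, and also follows from the homogeneity of $\kappa$. In particular, for strictly
positive $p$,
\begin{equation}
\Cp^2=\sum_zp(z)\JS\bigl(p(\cdot,\cdot|z)\|a_z\otimes b_z\bigr),\qquad
\Ci^2=\sum_{x,z}p(x)p(z)\JS\bigl(p(\cdot|x,z)\|p(\cdot|z)\bigr),
\label{eq:strata}
\end{equation}
where the distributions in the second sum are those of $Y$.

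\subsection{The inequality for three distributions}

We prove a scalar inequality and then sum it over the outcomes. For $t>0$ put
\begin{equation}
k(t)=(2\ln2)\,\kappa(1,t)=\ln(1+t)+t\ln(1+1/t),\qquad m(t)=t\,k'(t)=t\ln(1+1/t),
\end{equation}
and let $k(0)=0$. Then $k''(t)=-1/[t(1+t)]$ and $k=m(1+\eta)$. We also need, for $\xi>0$,
\begin{align}
\beta(\xi)&=\frac1{m(1/\xi)}=\frac{\xi}{\ln(1+\xi)}=\int_0^1(1+\xi)^\theta\,d\theta,\\
\gamma(\xi)&=\xi\beta'(\xi)=\int_0^1\theta\bigl[(1+\xi)^\theta-(1+\xi)^{\theta-1}\bigr]d\theta .
\end{align}
The integrals show that $\beta$ and $\gamma$ are positive, increasing and concave. In particular
$m'>0$, and $m$ increases from $0$ to $1$.

\begin{lemma}[tangency]
\label{lem:tangent}
Let $A>0$, $B\ge0$, $\lambda>0$, and
\begin{equation}
F(u,v)=k(v)+A(u/v)^{1/n}+Bu-\lambda k(u).
\end{equation}
Suppose that $F$ and both of its partial derivatives vanish at a point $(u_0,v_0)$ with
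$0<v_0<u_0$. Then $F(u,v)\ge0$ for all $u\ge0$ and $v>0$.
\end{lemma}

\textbf{Proof.} The case $u=0$ is clear, so let $u>0$.

\emph{Minimizing over $v$.} The expression $v\,\partial_vF=m(v)-(A/n)(u/v)^{1/n}$ increases strictly
in $v$ from $-\infty$ to $1$. Hence $F(u,\cdot)$ has a unique minimizer $v(u)$, determined by
\begin{equation}
u=(n/A)^n\,v\,m(v)^n .
\label{eq:vu}
\end{equation}
The map $u\mapsto v(u)$ is a smooth increasing bijection of $(0,\infty)$, and $v(u_0)=v_0$. Put
$M(u)=m(v(u))$ and $G(u)=F(u,v(u))$. Since $\partial_vF$ vanishes at $v(u)$,
\begin{equation}
G(u)=k(v(u))+nM(u)+Bu-\lambda k(u),\qquad G'(u)=\frac{M(u)-\lambda m(u)}u+B .
\end{equation}
Thus $G$ extends continuously to $0$ with $G(0)=0$, and $G(u_0)=G'(u_0)=0$. Moreover $G'(u)>0$ for
all large $u$. This is clear if $B>0$. If $B=0$, then $G'(u_0)=0$ gives $\lambda=m(v_0)/m(u_0)<1$,
while $M(u)$ and $m(u)$ both tend to $1$.

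\emph{The set $I=\{u>0:G''(u)\ge0\}$ is an interval.} With $f=M-uM'$ and $\zeta=1/u$,
differentiation gives
\begin{equation}
u(1+u)\,G''(u)=\lambda-(1+\zeta)f .
\label{eq:G2}
\end{equation}
Set $\xi=1/v(u)$, so that $M=1/\beta(\xi)$. By (\ref{eq:vu}),
\begin{equation}
\zeta=(A/n)^n\,\xi\beta^n,\qquad \zeta M=(A/n)^n\,\xi\beta^{n-1},\qquad
\frac{d\zeta}{d\xi}=(A/n)^n\beta^{n-1}(\beta+n\gamma).
\end{equation}
The last expression is positive and increasing in $\xi$, so $\xi$ is a concave increasing function
of $\zeta$. Also
\begin{equation}
f=\frac{d(\zeta M)}{d\zeta}=\frac{\beta+(n-1)\gamma}{\beta(\beta+n\gamma)}>0,\qquad
\frac1f=\beta+\Bigl(\frac1\gamma+\frac{n-1}\beta\Bigr)^{-1}.
\end{equation}
The last term is a multiple of a weighted harmonic mean, so it is concave and nondecreasing in
$(\beta,\gamma)$. Therefore $1/f$ is concave and increasing in $\xi$, and hence concave in $\zeta$.
By (\ref{eq:G2}), $G''\ge0$ exactly where the concave function $\lambda/f-1-\zeta$ of $\zeta$ is
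nonnegative. This is an interval in $\zeta$, and thus in $u$.

\emph{Conclusion.} Since $G(0)=G(u_0)=G'(u_0)=0$, two applications of Rolle's theorem give a zero of
$G''$ in $(0,u_0)$. Since $G'(u_0)=0$ and $G'$ is eventually positive, $G''>0$ at some point beyond
$u_0$. Hence $u_0\in I$. The function $G$ is convex on $I$ and vanishes with its derivative at $u_0$,
so $G\ge0$ on $I$. If $G$ took a negative value, it would attain a negative minimum at some $u_1>0$,
because $G(0)=0$ and $G$ is eventually increasing. But then $G''(u_1)\ge0$, so $u_1\in I$, which is a
contradiction. \hfill$\square$

\medskip
\textbf{Proof of Proposition~\ref{prop:three}.}

\emph{Critical pairs.} Call $(c,s)\in(0,1)\times(0,1]$ \emph{critical} if
\begin{equation}
\eta(s/c)\le n+\eta(c^{n-1}s),\qquad\text{with equality if }s<1 .
\label{eq:critical}
\end{equation}
For every $\delta\in(0,1)$ the level curve $\kappa(c,s)=1-\delta$ contains a critical pair. To see
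this, parametrize it by $u=s/c$:
\begin{equation}
c=\frac{1-\delta}{\kappa(1,u)},\qquad s=\frac{1-\delta}{\kappa(1/u,1)} .
\label{eq:level}
\end{equation}
At $u=1$ we have $c=s=1-\delta<1$, and the inequality in (\ref{eq:critical}) is strict because
$\eta(1)=1$ and $\eta>0$. As $u$ grows, $c$ decreases and $s$ increases without bound. The first $u$
at which either $s=1$ or equality holds gives a critical pair.

\emph{A supporting line.} Take any critical pair with $\kappa(c,s)=1-\delta$. Put $u_0=s/c$ and
$v_0=c^{n-1}s=c^nu_0<u_0$, and choose
\begin{equation}
A=nc\,m(v_0),\qquad
\lambda=\frac{m(v_0)\,[n+\eta(v_0)]}{m(u_0)\,\eta(u_0)},\qquad
B=\frac{\lambda m(u_0)-m(v_0)}{u_0}.
\end{equation}
Then $A,\lambda>0$, and (\ref{eq:critical}) gives $B\ge0$ and $Bs=B$. Since
$A(u_0/v_0)^{1/n}=n\,m(v_0)$, at the point $(u_0,v_0)$ we have
\begin{align*}
v\,\partial_vF&=m(v_0)-m(v_0)=0,\\
u\,\partial_uF&=m(v_0)+Bu_0-\lambda m(u_0)=0,\\
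F&=m(v_0)[n+\eta(v_0)]-\lambda m(u_0)\eta(u_0)=0 .
\end{align*}
By Lemma~\ref{lem:tangent}, $F\ge0$ everywhere. The equality $cF(u_0,v_0)=0$ reads
\begin{equation}
\frac{A+B}{2\ln2}=\lambda(1-\delta)-\kappa(c,c^ns).
\label{eq:AB}
\end{equation}
Now let $P,Q,R$ satisfy (\ref{eq:moment}). Summing $P\,F(Q/P,R/P)\ge0$ over the support of $P$, and
using (\ref{eq:js}), (\ref{eq:moment}) and $\sum Q\le1$, gives
\begin{equation*}
0\le1-\JS(P\|R)+\frac{A+B}{2\ln2}-\lambda\bigl[1-\JS(P\|Q)\bigr].
\end{equation*}
By (\ref{eq:AB}) this is
\begin{equation}
\JS(P\|R)\le1-\kappa(c,c^ns)+\lambda\bigl[\JS(P\|Q)-\delta\bigr].
\label{eq:line}
\end{equation}
In the same way, for $\tilde c,\tilde s\in(0,1]$ the inequality
$\tilde c\,F(\tilde s/\tilde c,\tilde c^{\,n-1}\tilde s)\ge0$ gives
\begin{equation*}
1-\kappa(\tilde c,\tilde c^{\,n}\tilde s)\le1-\kappa(c,c^ns)
+\lambda\bigl[1-\kappa(\tilde c,\tilde s)-\delta\bigr],
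\end{equation*}
and this extends to $\tilde c,\tilde s\in[0,1]$ by continuity. Hence every critical pair attains the
maximum in (\ref{eq:psi}), and
\begin{equation}
\Psi_n(\delta')\le\Psi_n(\delta)+\lambda(\delta'-\delta)\qquad\text{for all }\delta'\in[0,1].
\label{eq:support}
\end{equation}

\emph{Part (ii).} The inequalities $\ln(1+t)<t$ and $\ln(1+1/t)<1/t$ give
\begin{equation*}
\frac{t\,\eta'(t)}{\eta(t)}=\frac{t}{(1+t)\ln(1+t)}+\frac1{(1+t)\ln(1+1/t)}-1
>\frac1{1+t}+\frac t{1+t}-1=0 .
\end{equation*}
Therefore $\eta(1/t)-\eta(t^{n-1})$ decreases strictly from $\infty$ to $0$ on $(0,1]$, and $t_n$
exists and is unique. For $t_n\le t<1$ the pair $(t,1)$ is critical, so
$\Psi_n(\varphi(t))=1-\kappa(t,t^n)$. By homogeneity this is (\ref{eq:closed}). At $t=1$ both sides
of (\ref{eq:closed}) vanish.

Along the curve (\ref{eq:level}) we have $d\ln c/d\ln u=-1/[1+\eta(u)]$. With $v=c^nu$, the quantity
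$\kappa(c,c^ns)$ is proportional to $c\,k(v)$, so
\begin{equation*}
\frac{d\ln\kappa(c,c^ns)}{d\ln u}=\frac{\eta(u)-n-\eta(v)}{[1+\eta(u)][1+\eta(v)]}.
\end{equation*}
For $t<t_n$ this is positive at $(c,s)=(t,1)$. A small decrease of $u$ keeps $(c,s)$ in the unit
square and increases $1-\kappa(c,c^ns)$. Thus $(t,1)$ is not a maximizer, and a critical pair on its
level curve must have $s<1$.

\emph{Part (i).} The definition gives $\Psi_n(0)=0$, $\Psi_n(1)=1$, and
$\delta\le\Psi_n(\delta)<1$ for $\delta<1$. By (\ref{eq:support}), $\Psi_n$ has a supporting line of
positive slope at every interior point, so it is concave and strictly increasing. Since
$\varphi'(1)=-1/2$, Eq.~(\ref{eq:closed}) gives $\Psi_n(\varphi(t))/\varphi(t)\to n+1$ as $t\to1$.
Concavity then gives $\Psi_n(\delta)\le(n+1)\delta$. It also gives continuity on $(0,1)$, and the
bounds just obtained give continuity at the endpoints.

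\emph{Part (iii).} If $0<\JS(P\|Q)<1$, use (\ref{eq:line}) with $\delta=\JS(P\|Q)$. If
$\JS(P\|Q)=0$, then (\ref{eq:line}) gives $\JS(P\|R)\le\Psi_n(\delta)$ for every $\delta\in(0,1)$, so
$\JS(P\|R)=0$. The case $\JS(P\|Q)=1$ is trivial. \hfill$\square$

\subsection{Upper bounds in Propositions~\ref{prop:cmi}, \ref{prop:do} and \ref{prop:graph}}

\emph{Decomposable models.} Let $Q=\prod_jQ_j\in\mathcal M$. On the support of $p$, the inequality
of arithmetic and geometric means gives
\begin{equation*}
\Bigl(\frac{Q(x)}{p^*(x)}\Bigr)^{1/n}\le\frac1n\sum_{j=1}^n
\frac{Q_j(x_{C_j\setminus S_j}|x_{S_j})}{p(x_{C_j\setminus S_j}|x_{S_j})}.
\end{equation*}
The mean of the $j$th ratio under $p$ is the sum of $p(x_{S_j})Q_j(x_{C_j\setminus S_j}|x_{S_j})$ over
those $x_{C_j}$ with $p(x_{C_j})>0$, which is at most $1$. So $(P,Q,R)=(p,Q,p^*)$ satisfies
(\ref{eq:moment}), and $\JS(p\|p^*)\le\Psi_n(\JS(p\|Q))$. This is the upper bound in
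Proposition~\ref{prop:graph}.

\emph{Regularized CMI.} For the cliques $\{X,Z\}$ and $\{Y,Z\}$ the previous bound reads
$\Cc^2\le\Psi_2(\Delta^2)$. The other inequalities of Proposition~\ref{prop:cmi} follow from
$\Delta\le\Cp$ and Proposition~\ref{prop:three}(i).

\emph{Do-based mutual information.} Take $P=p_{do}(x,y)$, $Q=p(x)p(y)$ and $R=p(x)p_{do}(y)$. Then
\begin{equation*}
\sum_{P>0}P\,\frac QR=\sum_{y:\,p_{do}(y)>0}p(y)\le1,
\end{equation*}
which is (\ref{eq:moment}) with $n=1$. The distributions $P$ and $Q$ are the $(X,Y)$-marginals of
$p_1$ and $p_2$, so $\JS(P\|Q)\le\Ci^2$. Hence $\Cd^2\le\Psi_1(\Ci^2)$. Finally, write
$P_x=p(\cdot|\mathrm{do}(x))$. By convexity,
\begin{equation*}
\Cd^2=\sum_xp(x)\JS\Bigl(P_x\Big\|\sum_{x'}p(x')P_{x'}\Bigr)
\le\sum_{x,x'}p(x)p(x')\JS(P_x\|P_{x'})\le\Ca^2 .
\end{equation*}

\subsection{Constructions for Propositions~\ref{prop:cmi}--\ref{prop:graph}}

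\begin{lemma}[extremal tables]
\label{lem:tables}
Let $c\in[0,1]$, let $s\in(0,1]$ be rational, and let $L\ge2$ be an integer.

(i) For $n\ge2$ there are a distribution $\rho$ of $n$ variables, with marginals $\rho_j$, and a
product distribution $Q$ such that
\begin{equation*}
\JS(\rho\|Q)=1-\kappa(c,s),\qquad
\JS\bigl(\rho\|\textstyle\bigotimes_j\rho_j\bigr)=1-\kappa(c,c^ns)-\kappa\bigl(1-c,(1-c)^nL^{1-n}\bigr).
\end{equation*}

(ii) There are distributions $\rho(x,y)$ and $b(y)$ such that
\begin{equation*}
\JS(\rho\|\rho_X\otimes b)=1-\kappa(c,s),\qquad
\JS(\rho\|\rho_X\otimes\rho_Y)=1-\kappa(c,cs)-\kappa\bigl(1-c,(1-c)/L\bigr).
\end{equation*}
In both cases the last term tends to $0$ as $L\to\infty$.
\end{lemma}

\textbf{Proof.} Choose an integer $d$ and a set $E\subseteq\mathbb Z_d$ with $|E|=sd$. Let $\Lambda$
be a set of $L$ further symbols.

(i) Each variable takes values in $\mathbb Z_d\cup\Lambda$. With probability $c$, draw a uniform
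point of $\mathbb Z_d^n$ whose coordinate sum lies in $E$. Otherwise, set all variables equal to one
uniform symbol of $\Lambda$. Let $Q$ be uniform on $\mathbb Z_d^n$. Each $\rho_j$ spreads mass $c$
evenly over $\mathbb Z_d$ and mass $1-c$ evenly over $\Lambda$. The three distributions $\rho$, $Q$
and $\bigotimes_j\rho_j$ are constant on each of the two parts of the support of $\rho$. Their masses
are $(c,s,c^ns)$ on the first part and $(1-c,0,(1-c)^nL^{1-n})$ on the second. The formulas follow
from (\ref{eq:js}) and homogeneity.

(ii) Let $x=(x_0,\ell)$ be uniform on $\mathbb Z_d\times\Lambda$. With probability $c$, draw $y$
uniformly from $x_0+E$. Otherwise set $y=\ell$. Let $b$ be uniform on $\mathbb Z_d$. The
distributions $\rho$, $\rho_X\otimes b$ and $\rho_X\otimes\rho_Y$ are again constant on the two parts
of the support of $\rho$, with masses $(c,s,cs)$ and $(1-c,0,(1-c)/L)$. \hfill$\square$

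\medskip
The next lemma shows that a suitable confounder makes the PMI reconstruction imitate any prescribed
product distribution, and gives a corresponding statement for the ICMI. Let $Z$ be uniform on
$\{1,\dots,N\}$. A \emph{label} is a variable that, given $Z=z$, equals $z$ with probability
$1-\epsilon$ and is otherwise uniform on the remaining $N-1$ values. Its unconditional distribution
is uniform. Limits are always taken first as $\epsilon\to0$ and then as $N\to\infty$.

\begin{lemma}[embedding]
\label{lem:embed}
Let $\rho(x,y)$, $a(x)$ and $b(y)$ be any distributions, and put
$J=\JS(\rho\|\rho_X\otimes\rho_Y)$.

(i) The joint range of $(\Cp^2,\Cc^2)$ contains $\bigl(\JS(\rho\|a\otimes b),J\bigr)$.

(ii) The joint range of $(\Ci^2,\Cd^2)$ contains $\bigl(\JS(\rho\|\rho_X\otimes b),J\bigr)$.
\end{lemma}

\textbf{Proof.} Joint ranges are closed, so we may assume that $\rho$, $a$ and $b$ are strictly
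positive. The distributions constructed below are then strictly positive too.

(i) Given $Z=z$, draw two independent labels $i,j$. Draw $(x,y)$ from $\rho$ if $i=j=z$, and from
$a\otimes b$ otherwise. Put $X=(i,x)$ and $Y=(j,y)$. As $\epsilon\to0$, the stratum $Z=z$ tends to a
copy of $\rho$ on the block $i=j=z$, so $\Cc^2\to J$. The unconditional probability of $Y=(j,y)$
tends to $\rho_Y(y)/N$. Given $Y=(j,y)$ and $Z=z$, the label $i$ concentrates at $z$, while the law
of $x$ tends to $\rho(\cdot|y)$ if $j=z$ and equals $a$ if $j\ne z$. Hence $a_z$ tends to
$(1-1/N)a+\rho_X/N$ on the block $i=z$. Likewise $b_z$ tends to $(1-1/N)b+\rho_Y/N$ on the block
$j=z$. Letting $N\to\infty$ in (\ref{eq:strata}) gives $\Cp^2\to\JS(\rho\|a\otimes b)$.

(ii) Given $Z=z$, draw one label $i$. Draw $(x,y)$ from $\rho_X\otimes b$ if $i=z$, and from $\rho$
otherwise. Put $X=(i,x)$ and $Y=y$. The probability of $X=(i,x)$ is $\rho_X(x)/N$, and
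$p(y|z)\to b(y)$ as $\epsilon\to0$. By (\ref{eq:strata}),
$\Ci^2\to(1-1/N)\JS(\rho\|\rho_X\otimes b)$. Also
\begin{equation*}
p(y|\mathrm{do}(i,x))=(1-1/N)\rho(y|x)+b(y)/N .
\end{equation*}
Under $p_{do}$ the label is therefore independent of $(x,y)$, and the law of $(x,y)$ tends to $\rho$
as $N\to\infty$. Hence $\Cd^2\to J$. \hfill$\square$

\medskip
\textbf{Sharpness in Propositions~\ref{prop:cmi} and \ref{prop:do}.}

\emph{Joint ranges.} For $n=2$ use Lemma~\ref{lem:tables}(i) with $Q=a\otimes b$, and for $n=1$ use
Lemma~\ref{lem:tables}(ii). Add an unused symbol to the alphabet of $y$, and move a fraction
$1-\theta$ of the mass of $b$ onto it, where $\theta\in[0,1]$. This changes the first divergence to
$1-\kappa(c,\theta s)$ and leaves the second unchanged. Apply Lemma~\ref{lem:embed}, let
$L\to\infty$, and use the density of the rationals. The relevant joint range then contains
\begin{equation*}
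\bigl(1-\kappa(c,\theta s),\ 1-\kappa(c,c^ns)\bigr)\qquad\text{for all }c,s,\theta\in[0,1].
\end{equation*}
Choosing $(c,s)$ as a maximizer in (\ref{eq:psi}) and varying $\theta$, we obtain all points
$(\delta',\Psi_n(\delta))$ with $\delta\le\delta'\le1$. Since $\Psi_n$ is an increasing bijection of
$[0,1]$, these points fill the stated region.

\emph{Constants.} The constant $\sqrt2$ is optimal because $\Psi_1$ has slope $2$ at $0$. For the
bound $\Cd\le\Ca$, take $Z$ constant and the table of Lemma~\ref{lem:tables}(ii) with $d=s=1$ and
$0<c<1$. Then $\Ca^2=1-c$, and $\Cd^2\to1-c$ as $L\to\infty$. The binary example for $\sqrt3$ is
Eq.~(\ref{eq:binary}). In the last two examples all conditioning events have positive probability.
The measures are therefore continuous there, and strictly positive perturbations give the same
limits. \hfill$\square$

\medskip
\textbf{Proof of Proposition~\ref{prop:none}.}
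We give four families with the following limits.
\begin{center}
\begin{tabular}{c|ccccc}
\hline
family & $\Cc$ & $\Cp$ & $\Ci$ & $\Cd$ & $\Ca$\\
\hline
(a) & 1 & 1 & 0 & 0 & 0\\
(b) & 0 & 0 & 1 & 1 & 1\\
(c) & 0 & 1 & 1 & 0 & 0\\
(d) & 0 & 0 & 0 & 0 & 1\\
\hline
\end{tabular}
\end{center}
Each of the seventeen pairs takes the values $(1,0)$ in some row. In (a)--(c), $Z$ is uniform on
$\{1,\dots,N\}$ and $i$ is a label. We write $U$ for the uniform distribution of $Y$ and $e_x$ for
the point mass at $x$. In every family, the stated conditional distributions of $Y$ are mixed with
weight $\epsilon$ of $U$, which makes $p$ strictly positive.

(a) Let $X=(i,x)$, with $x$ uniform on $\{1,\dots,N\}$ and independent of $(i,Z)$. Let $Y=x$ if
$i=Z$, and let $Y$ be uniform on $\{1,\dots,N\}$ otherwise. As $\epsilon\to0$,
$\Cc^2\to\varphi(1/N)$, which tends to $1$. Proposition~\ref{prop:cmi} then forces $\Cp\to1$. We have
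$p(\cdot|z)=U$, so only the terms with $i=z$ contribute to the second sum in (\ref{eq:strata}), and
$\Ci^2\le1/N$. Every intervened distribution of $Y$ contains $U$ with weight at least $1-1/N$. By
convexity, $\Cd^2\le\Ca^2\le1/N$.

(b) Let $X=i$. Let $Y$ be uniform on $\{1,\dots,N\}$ if $X=Z$, and let $Y=X$ otherwise. As
$\epsilon\to0$, the stratum $Z=z$ tends to $e_z\otimes U$, so $\Cc\to0$. Also $a_z\to e_z$ and
$b_z\to U+(U-e_z)/N$. The bound by total variation shows that the limit of $\Cp^2$ is at most $1/N$.
On the other hand, $p(\cdot|\mathrm{do}(x))\to(1-1/N)e_x+U/N$, and $Y$ is uniform under $p_{do}$. In
this limit the event $X=Y$ has probability at least $1-1/N$ under $p_{do}$, and $1/N$ under the
product of its marginals. Hence $\Cd\to1$, and Proposition~\ref{prop:do} forces $\Ci\to1$ and
$\Ca\to1$.

(c) Let $X=i$. Let $Y=0$ if $X=Z$, and $Y=1$ otherwise. As $\epsilon\to0$, the stratum $Z=z$ tends to
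the point mass at $(z,0)$, so $\Cc\to0$. Since $b_z(0)\to1/N$, discarding $X$ in (\ref{eq:strata})
gives $\liminf\Cp^2\ge\varphi(1/N)$. Equation~(\ref{eq:strata}) also gives $\Ci^2\to1-1/N$. The
distribution $p(\cdot|\mathrm{do}(x))$ does not depend on $x$, so $\Cd=\Ca=0$.

(d) Let $Z$ be constant, let $X$ be binary with $p(X=1)=\epsilon$, and let $Y=X$. The first four
measures all equal $\sqrt{\JS(p(x,y)\|p(x)p(y))}$, which tends to $0$, while $\Ca\to1$.
\hfill$\square$

\medskip
\textbf{Sharpness in Proposition~\ref{prop:graph}.}
We transfer the tables of Lemma~\ref{lem:tables}(i) to the given graph by the standard device of
additive secret sharing. Let $\rho$ be any distribution of $T=(T_1,\dots,T_n)$ on $\Gamma^n$, where
the common alphabet $\Gamma$ is identified with a cyclic group. Given $T$, and independently for each
$j$, choose shares $(\sigma_{i,j})_{i\in C_j}$ in $\Gamma$ uniformly subject to
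$\sum_{i\in C_j}\sigma_{i,j}=T_j$. The variable at vertex $i$ is $X_i=(\sigma_{i,j})_{j:\,i\in C_j}$.
Write $W\rho$ for the law of $X$. Since $W$ is a channel and $T$ can be recovered from $X$,
\begin{equation*}
\JS(W\rho\|W\rho')=\JS(\rho\|\rho')\qquad\text{for all }\rho,\rho'.
\end{equation*}

Given $T$, any proper subset of the shares of $T_j$ is uniformly distributed. The clique $C_j$
contains no other maximal clique, so the probability of $x_{C_j}$ is a constant multiple of
$\rho_j\bigl(\sum_{i\in C_j}\sigma_{i,j}\bigr)$. The set $S_j$ is a proper subset of $C_j$ and thus
contains no maximal clique, so $X_{S_j}$ is uniform. It follows that $(W\rho)^*$ is proportional to
$\prod_j\rho_j\bigl(\sum_{i\in C_j}\sigma_{i,j}\bigr)$, that is,
\begin{equation*}
(W\rho)^*=W\bigl(\textstyle\bigotimes_j\rho_j\bigr).
\end{equation*}
In particular, $WQ=(WQ)^*\in\mathcal M$ for every product distribution $Q$.

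Let $\delta<1$, and let $(c,s)$ be a maximizer in (\ref{eq:psi}). Take $\rho$ and $Q$ from
Lemma~\ref{lem:tables}(i), with $s$ replaced by a rational $s'\in[s,1]$. Then $p=W\rho$ satisfies
$\JS(p\|WQ)=1-\kappa(c,s')\le\delta$. As $L\to\infty$ and $s'\to s$,
\begin{equation*}
\JS(p\|p^*)=\JS\bigl(\rho\|\textstyle\bigotimes_j\rho_j\bigr)\longrightarrow1-\kappa(c,c^ns)=\Psi_n(\delta).
\end{equation*}
The case $\delta=1$ follows by letting $\delta\to1$. The factor $\sqrt{n+1}$ is optimal because
$\Psi_n$ has slope $n+1$ at $0$. \hfill$\square$

\end{document}
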